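\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{Critical horizon for backward stochastic difference equations driven by
fractional noises and related continuous-time limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The backward stochastic difference equation of Han and Li contains a fractional
noise together with the white noise constructed from it. We study its scalar
version as the mesh of a grid on $[0,T]$ tends to zero, when the coefficient $g$
of the fractional noise is Lipschitz in $Z$ and does not depend on $Y$. For Hurst
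parameter $H>1/2$ there is a critical horizon $T_c\in(0,\infty)$, determined by
$H$ and the range of slopes of $g$. The worst-case Lipschitz constant of the
solution map in the supremum norm stays bounded if $T<T_c$. If $T>T_c$ it grows
exponentially in the number of steps, at a rate given by a variational formula.
For $g=\lambda Z$ with $\lambda\ne0$, a deterministic continuous Lipschitz drift,
a bounded continuous terminal functional and $T<T_c$, the initial values converge.
The limit is given by a classical backward equation whose terminal value is
evaluated along a Gaussian process singular to Brownian motion. For the same $g$
and zero drift, some bounded Lipschitz terminal functional gives divergence
whenever $T>T_c$, and on every horizon if $H<1/2$.
\end{abstract}

\section{Introduction}

The theory of nonlinear backward stochastic differential equations (BSDEs) begins
with Pardoux and Peng \cite{PP90}. They later added a second, independent Brownian
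motion, whose coefficient may depend on the component $Z$ of the solution under a
contraction condition \cite{PP94}. BSDEs with an additional rough or Young
integral are solved by Diehl and Friz \cite{DF}, Diehl and Zhang \cite{DZ} and
Song et al.\ \cite{SZZ}. In these three works the coefficient of the irregular
signal does not depend on $Z$. See \cite{FSZZ} for a recent treatment of rough
drivers.

For backward stochastic difference equations (BS$\Delta$Es), convergence to BSDEs
is proved by Briand et al.\ \cite{BDM}, Bouchard and Touzi \cite{BT}, Cheridito
and Stadje \cite{CS} and, in great generality, Papapantoleon et al.\ \cite{PPS}.
There the generator is integrated against a process of finite variation, and
Lipschitz generators need no restriction on the horizon. Han and Li \cite{HL}
introduced a different BS$\Delta$E in order to obtain a maximum principle under
fractional noises. It has since been used on the infinite horizon \cite{HL2}, and
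the method has been extended to games \cite{HLW}. These works keep the time step
fixed.

Here we ask what becomes of the equation of \cite{HL} when the time step tends to
zero. Let $B^H$ be a fractional Brownian motion (FBM) with Hurst parameter
$H\in(0,1)$, let $\xi_n=B^H(n+1)-B^H(n)$, and let $(\eta_n)$ be the standard
Gaussian sequence obtained from $(\xi_n)$ by Gram--Schmidt orthonormalization. On
a grid of mesh $h=T/N$ the two noises become $h^H\xi_n$ and $\sqrt h\,\eta_n$, and
the equation reads
\begin{equation}\label{bsde}
\left\{\begin{array}{l}
Y_n+Z_n\sqrt h\,\eta_n+\Delta M_n
=Y_{n+1}+hf(n+1,Y_{n+1},Z_{n+1})+g(n+1,Z_{n+1})\,h^H\xi_{n+1},\\
Y_N=y,
\end{array}\right.
\end{equation}
where $\Delta M_n$ is an orthogonal remainder. Two features of \cite{HL} are
decisive: $g$ may depend on $Z$, and the fractional noise is a function of the
same white noise that defines $Z$.

The answer depends on the length of the interval. Let $H>1/2$, let $f$ be
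$L$-Lipschitz, and let the slopes of $g$ lie in a compact interval $I$ with
$\bar\lambda=\max_{\lambda\in I}|\lambda|>0$. We identify a number $T_c=T_c(H,I)$
such that
\[
\tfrac13\le\bar\lambda\,T_c^{H-1/2}\le\sqrt{2\pi e}
\]
and the following holds (Theorem \ref{thm1}). If $T<T_c$, the largest Lipschitz
constant of $y\mapsto Y_0$ in the supremum norm, over all such $f$ and $g$, tends
to the classical value $e^{LT}$, and the comparison principle holds in the limit.
If $T>T_c$, this constant equals $\exp((\Gamma(T)+o(1))/h)$, where $\Gamma(T)>0$
is the value of a variational problem. So the stability condition restricts the
horizon, and no refinement of the grid can replace it.

For $g=\lambda Z$ the same number separates convergence from divergence. Below
$T_c$ we find the limit of $Y_0$ for deterministic continuous Lipschitz drifts and
bounded continuous terminal functionals (Theorem \ref{thm2}). The limit involves a
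law singular to the Wiener measure, so that for $f=0$ no $L^q$ estimate with
$q<\infty$ is uniform in the mesh (Corollary \ref{cor1}). The limiting formula
makes sense for every $T$. Nevertheless, for $f=0$ and $T>T_c$, the solution
diverges exponentially along a subsequence for a generic bounded Lipschitz
terminal functional. For $f=0$ and $H<1/2$ it can diverge factorially on every
horizon, even with smooth data (Theorem \ref{thm3}).

\begin{remark}
We do not prove convergence for nonlinear $g$, and at $T=T_c$ we only show that
the growth is subexponential. Dependence of $g$ on $Y$ is excluded for the reason
given in Remark \ref{remY}.
\end{remark}

The difficulty is that the linearized equation is solved by a product of factors
$1+\lambda m_n\eta_n$, which can be negative. Here $m_n$ is $h^{H-1/2}$ times the
prediction of $\xi_n$, so it is typically small when $H>1/2$. But a shift of order
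one in all the $\eta_k$ has probability $e^{-cN}$ and makes $m_n$ of order
$T^{H-1/2}$, whatever the mesh. The gain in the product is then also exponential
in $N$, and $T_c$ is the horizon at which gain and cost balance. Large deviation
estimates locate this point. A separate convexity argument is needed to pass from
subexponential growth to boundedness below it.

Section 2 linearizes the equation and finds the scaling limit of the Cholesky
factor of the noise. Section 3 establishes the critical horizon. Section 4 treats
convergence and divergence for $g=\lambda Z$.

\section{Backward stochastic difference equations}

Put $\alpha=H-\frac12$ and $\rho(j)=\E\xi_0\xi_j$. Let
$\F_n=\sigma(\xi_0,\dots,\xi_{n-1})$, with $\F_0$ trivial, and
$\E_n=\E[\,\cdot\,|\F_n]$. As in \cite{HL}, write
\[
\xi_n=\sum_{k=0}^nb(n,k)\eta_k,\qquad \eta_n=\sum_{k=0}^na(n,k)\xi_k,\qquad b(n,n)>0 .
\]
Then $\eta_n$ is independent of $\F_n$, and $\sum_kb(n,k)^2=1$. Fix $L\ge0$ and
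$I=[\lambda_-,\lambda_+]$, possibly a single point, with
$\bar\lambda=\max|\lambda_\pm|>0$. The coefficients may depend on $N$. We set them
equal to zero at $n=0$ and $n=N$, and for $1\le n\le N-1$ we assume:
\begin{enumerate}
\item[(H2.1)] $f(n,\cdot,\cdot)$ and $g(n,\cdot)$ are real-valued and
$\F_n$-measurable, and $f(n,0,0)$, $g(n,0)$ are bounded.
\item[(H2.2)] $|f(n,y_1,z_1)-f(n,y_2,z_2)|\le L(|y_1-y_2|+|z_1-z_2|)$.
\item[(H2.3)] $(g(n,z_1)-g(n,z_2))/(z_1-z_2)\in I$ for $z_1\ne z_2$.
\end{enumerate}
The terminal value $y$ is bounded and $\F_N$-measurable. A solution of
\eqref{bsde} is an adapted pair $(Y,Z)$ with
$\E_n\Delta M_n=\E_n[\eta_n\Delta M_n]=0$. Define
\[
m_n=h^\alpha\E_n\xi_n=h^\alpha\sum_{k<n}b(n,k)\eta_k .
\]
The unique solution has moments of all orders and is given by $U_N=y$ and
\begin{equation}\label{rec}
\begin{gathered}
Y_n=\E_nU_{n+1},\qquad Z_n=h^{-1/2}\,\E_n[\eta_nU_{n+1}],\\
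U_n=Y_n+hf(n,Y_n,Z_n)+\sqrt h\,m_n\,g(n,Z_n).
\end{gathered}
\end{equation}
In particular $U_0=Y_0$. Up to scaling, these are the conditional expectations by
which the solution is constructed in \cite{HL}. The remainder $\Delta M_n$ is not
displayed there. It is needed, as $N=1$, $y=\eta_0^2$ shows, and it does not
change \eqref{rec}.

Throughout, $N$ is large, and $C,c$ denote positive constants that do not depend
on $N$. We call an adapted sequence $\nu=(\nu_n)_{n<N}$ \emph{admissible} if
\begin{equation}\label{adm}
|\nu_n-\lambda_nm_n|\le2L\sqrt h\,(1+\bar\lambda|m_n|)
\end{equation}
for some adapted $\lambda_n\in I$. Then $|\nu_n|\le C(|m_n|+\sqrt h)$. With $\nu$
we associate the mean-one martingale
\[
D_n=\prod_{k<n}(1+\nu_k\eta_k).
\]

\begin{lemma}\label{lem1}
Assume (H2.1)--(H2.3), and let $Y,Y'$ correspond to terminal values $y,y'$. There
are an admissible $\nu$ and a random variable $\Xi\in(0,e^{LT}]$ such that
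$Y_0-Y_0'=\E[\Xi D_N(y-y')]$.
\end{lemma}

\begin{proof}
Let $f^y_n,f^z_n\in[-L,L]$ and $\lambda_n\in I$ be the difference quotients of
$f$ and $g$ between the two solutions. By \eqref{rec},
\begin{equation}\label{lin}
U_n-U_n'=(1+hf^y_n)\,\E_n\big[(1+\nu_n\eta_n)(U_{n+1}-U'_{n+1})\big],\qquad
\nu_n=\frac{\lambda_nm_n+\sqrt h f^z_n}{1+hf^y_n}.
\end{equation}
This $\nu$ satisfies \eqref{adm} when $h\le1$ and $hL\le\frac12$. Iterate, and take
$\Xi=\prod_n(1+hf_n^y)$.
\end{proof}

We next need information on $b(n,k)$. Let $\pi_k$ be the partial autocorrelations
of $(\xi_n)$. Chigansky and Kleptsyna \cite[Corollary 2.4]{CK} prove that for
$H\ne\frac12$,
\begin{equation}\label{pacf}
\pi_k=\alpha/k+O(k^{-2}).
\end{equation}
Put $w_k=\sum_{j\le k}a(k,j)$ and $r_n=\sum_{k<n}b(n,k)$. For $H>\frac12$ the
positivity in the next lemma is known \cite{MRS}.

\begin{lemma}\label{lem2}
Let $H\ne\frac12$. The constants in this lemma depend only on $H$.
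\begin{enumerate}
\item[(i)] For $k<n$, $b(n,k)$ has the sign of $\alpha$, and
$|r_n|\ge|b(n,n-1)|\ge c$.
\item[(ii)] If $H>\frac12$, then $k^\alpha w_k$ has a limit in $(0,\infty)$, and
$cn^\alpha\le r_n\le Cn^\alpha$ for $n\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\ge1$ we have $\rho(j)=2H\alpha\int_{-1}^1(1-|u|)(j+u)^{2H-2}du$. Since
$t^{2H-2}$ is the Laplace transform of a positive function, there is a nonzero
positive measure $\varpi$ on $(0,1)$ with
$\rho(j)=\sgn(\alpha)\int x^j\varpi(dx)$ for $j\ge1$.

The polynomials $\varphi_k(x)=\sum_ja(k,j)x^j$ are orthonormal on the unit circle
for the spectral measure of $(\xi_n)$. Let $\varphi_k^*(x)=x^k\varphi_k(1/x)$. For
$k<n$,
\begin{equation}\label{bint}
b(n,k)=\E\xi_n\eta_k=\sum_{j\le k}a(k,j)\rho(n-j)
=\sgn(\alpha)\int x^{n-k}\varphi_k^*(x)\,\varpi(dx).
\end{equation}
We use the location of the zeros, the Christoffel--Darboux formula and the
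Szeg\H{o} recursion \cite[Sections 1.5, 1.7, 2.2]{Si}. They give
$\varphi_k^*(x)=a(k,k)\prod_{j=1}^k(1-z_jx)$ with $|z_j|<1$, and
\[
\varphi_k^*(x)^2-x^2\varphi_k(x)^2=(1-x^2)\sum_{j\le k}\varphi_j(x)^2,\qquad
w_k=\varphi_k^*(1)=\prod_{j=1}^k\sqrt{\frac{1-\pi_j}{1+\pi_j}} .
\]
Hence $\varphi_k^*(x)\ge\sqrt{1-x^2}$ on $[0,1]$, and \eqref{bint} proves (i).

The product formula and \eqref{pacf} give the limit of $k^\alpha w_k$. The
matrices $a$ and $b$ are inverse to each other, so $\sum_{k\le n}b(n,k)w_k=1$.
Thus $r_n\le1/\min_{k\le n}w_k\le Cn^\alpha$. Finally, $|1-zx|\ge x|1-z|$ for
$|z|\le1$ and $x\in[0,1]$, so $\varphi_k^*(x)\ge x^kw_k$. By \eqref{bint},
$r_n\ge\rho(n)\sum_{k<n}w_k\ge cn^{2\alpha-1}n^{1-\alpha}$.
\end{proof}

From now until Theorem \ref{thm3} we assume $H>\frac12$. Write $\|\cdot\|_q$ for
the norm of $L^q(0,T)$ and $\langle\cdot,\cdot\rangle$ for the inner product of
$L^2=L^2(0,T)$. Define
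\[
Kv(t)=c_H\int_0^t\Big(\frac ts\Big)^{\alpha}(t-s)^{\alpha-1}v(s)\,ds,\qquad
c_H^2=\frac{H(2H-1)}{\mathrm B(2-2H,\alpha)} .
\]
We recall the Molchan--Golosov representation \cite[Section 5.1]{Nu}. The operator
$KK^*$ has kernel $H(2H-1)|t-s|^{2H-2}$. If $W$ is a Brownian motion, then
$\int_0^t(K^*\one_{[0,t]})\,dW$ is an FBM with the same filtration as $W$. In
particular $K$ is compact on $L^2$, and
\begin{equation}\label{KK}
KK^*1(t)=H\big(t^{2\alpha}+(T-t)^{2\alpha}\big),\qquad
\|\one_JK\|_{2\to2}^2\le2|J|^{2\alpha}
\end{equation}
for every interval $J$, by Schur's test.

We identify a vector $(v_n)_{n<N}$ with the step function
$v_{\lfloor t/h\rfloor}$, and let $\Pi_h$ be the operator of averaging over the
cells of the grid. Put
\[
(K_hv)_n=h^\alpha\sum_{k<n}b(n,k)(\Pi_hv)_k ,
\]
so that $m=K_h\eta$. Let $\bar K_h$ be the same operator with the sum over
$k\le n$. Both preserve positivity, $K_h$ is nilpotent, and
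$\|\bar K_h-K_h\|_{2\to2}\le h^\alpha$.

\begin{lemma}\label{lem3}
\begin{enumerate}
\item[(i)] $\|K_h-K\|_{2\to2}\to0$ as $N\to\infty$.
\item[(ii)] $\|K_h\|_{\infty\to\infty}\le C$, and $\|K_h\|_{2\to p}\le C_p$ for
$2\le p<1/(1-H)$.
\item[(iii)] For $s\in\R$ and $2\le q<\infty$,
$\|(1-sK_h)^{-1}\|_{q\to q}\le C_{s,q}$, locally uniformly in $s$. The operator
$1-sK$ is invertible on $L^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By self-similarity we may realize all meshes on one FBM
$B_t=\int(K^*\one_{[0,t]})\,dW$, with $h^H\xi_n=B_{(n+1)h}-B_{nh}$. Define $V_h$
on $L^2$ by
\[
\int_0^TV_hv\,dW=\sqrt h\sum_{k<N}(\Pi_hv)_k\,\eta_k .
\]
Then $V_h^*V_h=\Pi_h$. Computing $\int\Pi_hv\,dB$ in terms of $\eta$ and of $W$
gives $V_h\bar K_h^*=K^*\Pi_h$. Hence
\begin{equation}\label{fact}
\bar K_h=\Pi_hKV_h .
\end{equation}
We show that $V_h\to1$ strongly, by means of the fundamental martingale of
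\cite{NVV}. The function $K(t^{-\alpha})$ is a positive constant. Let $w$ be the
multiple of $t^{-\alpha}$ with $Kw=1$, and put $M=\int_0^Tw\,dW$. Then
$\E MB_t=t$, so $\E M\eta_k=\sqrt h\,w^h_k$, where $w_k^h=h^{-\alpha}w_k$. With
$t_h=h\lfloor t/h\rfloor$,
\[
\E[M\,|\,B_{kh},\,kh\le t]=\int_0^TV_h(w^h\one_{[0,t_h]})\,dW .
\]
These conditional expectations are orthogonal projections, and $B$ is continuous
in mean square. So they converge to $\E[M\,|\,B_s,\,s\le t]=\int_0^tw\,dW$. That
is, $V_h(w^h\one_{[0,t_h]})\to w\one_{[0,t]}$.

By Lemma \ref{lem2}(ii) and dominated convergence, $w^h$ tends in $L^2$ to a
positive multiple of $w$. Comparing norms shows that the multiple is $w$ itself.
Therefore $V_h(w\one_{[0,t]})\to w\one_{[0,t]}$. These functions span a dense
subspace, so $V_h\to1$ strongly. As the $V_h$ are contractions, $V_h^*\to1$
strongly too. Since $K$ is compact, \eqref{fact} gives $\bar K_h\to K$ in norm.

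(ii) The first bound follows from $r_n\le Cn^\alpha$. For the second,
$|K_hv|\le\bar K_h|v|$ and \eqref{fact} give
$\|K_h\|_{2\to p}^2\le\|K\|_{2\to p}^2=\|KK^*\|_{p'\to p}$. This is finite by
Young's inequality, because $|t|^{2H-2}\in L^{p/2}(-T,T)$.

(iii) Let $J$ be an interval made of cells. Positivity, \eqref{fact} and
\eqref{KK} give $\|\one_JK_h\|_{2\to2}\le\sqrt2|J|^\alpha$. Interpolation with
(ii) gives $\|\one_JK_h\|_{q\to q}\le C|J|^{2\alpha/q}$. Split $[0,T]$ into a
bounded number of consecutive such intervals $J_i$ with
$|s|\,\|\one_{J_i}K_h\|_{q\to q}\le\frac12$. If $u=v+sK_hu$, then
$\|\one_{J_i}u\|_q\le2\|v\|_q+\sum_{j<i}\|\one_{J_j}u\|_q$, which proves the
bound. Likewise $u=v+sKu$ is uniquely solved in $L^2$ by contraction on
consecutive short intervals.
\end{proof}

\section{A critical horizon}

The quantity to be estimated is
\[
S_N(T)=\sup\frac{|Y_0-Y_0'|}{\|y-y'\|_{L^\infty}},
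\]
where the supremum is over all $f,g$ satisfying (H2.1)--(H2.3) and all bounded
$y\ne y'$.

Let $G$ be a standard Gaussian variable, with density $\gamma$. Define
\[
\Lambda(\theta,\mu)=\log\E\big[|1+\mu G|e^{\theta G}\big]
=\frac{\theta^2}2+\log A,\qquad A=\E|1+\mu\theta+\mu G| .
\]
Convexity and the Cauchy--Schwarz inequality give
\begin{equation}\label{Abd}
\max\big(|1+\mu\theta|,\sqrt{2/\pi}\,|\mu|\big)\le A\le\sqrt{(1+\mu\theta)^2+\mu^2}.
\end{equation}
In particular $|\mu|\le2A$ and $1\le(1+2|\theta|)A$. Also $A$ is $|\mu|$-Lipschitz
in $\theta$ and $(1+|\theta|)$-Lipschitz in $\mu$. It follows that
\begin{equation}\label{Lbd}
\begin{gathered}
|\partial_\theta\Lambda-\theta|\le2,\qquad
\tfrac12\theta^2-2|\theta|\le\Lambda(\theta,\mu)\le\theta^2+\mu^2,\\
|\Lambda(\theta,\mu)-\Lambda(\theta,\mu')|\le2(1+|\theta|)^2|\mu-\mu'| .
\end{gathered}
\end{equation}
The tilted probability density, whose mean is $\partial_\theta\Lambda$, satisfies
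\begin{equation}\label{dens}
p_{\theta,\mu}(x):=|1+\mu x|\,e^{\theta x-\Lambda(\theta,\mu)}\gamma(x)
\le(1+2|x-\theta|)\,\gamma(x-\theta).
\end{equation}
Put $\psi(\mu)=\Lambda(0,\mu)$ and
$\beta(\mu)=\partial_\theta\Lambda(0,\mu)=\E[G|1+\mu G|]/\E|1+\mu G|$. The
function $\beta$ is $3$-Lipschitz, and $|\beta(\mu)|\le|\mu|$. Since
$e^{\psi(\mu)}=1+2\E(1+\mu G)_-$,
\begin{equation}\label{psi}
0<\psi(\mu)\le C_q|\mu|^q\qquad\text{for all }\mu\ne0,\ q\ge1 .
\end{equation}

As $e^\Lambda$ is convex in $\mu$, we have
$\Lambda_I(\theta,m):=\max_{\lambda\in I}\Lambda(\theta,\lambda m)
=\max_\pm\Lambda(\theta,\lambda_\pm m)$. Our variational problem is
\begin{equation}\label{var}
\begin{gathered}
\ell(v,m)=\min_{\theta\in\R}\big[\Lambda_I(\theta,m)-\theta v\big],\qquad
\mathcal J_T(v)=\int_0^T\ell\big(v(t),Kv(t)\big)\,dt,\\
\Gamma(T)=\sup_{v\in L^2(0,T)}\mathcal J_T(v),\qquad
T_c=\sup\{T>0:\Gamma(T)=0\}.
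\end{gathered}
\end{equation}
By strict convexity and \eqref{Lbd}, the minimum is attained at a unique point
$\theta(v,m)$, and $|\theta(v,m)-v|\le2$. The function $\ell$ is continuous, it is
Lipschitz in $m$ uniformly for bounded $v$, and
\begin{equation}\label{lbd}
-\tfrac12(|v|+2)^2\le\ell(v,m)\le-\tfrac14v^2+\bar\lambda^2m^2 .
\end{equation}
So $\mathcal J_T$ is continuous on $L^2$, and $\Gamma(T)\ge\mathcal J_T(0)=0$.
Moreover
\begin{equation}\label{dual}
\mathcal J_T(v)=\inf_{\theta\in C[0,T]}\mathcal J^\theta_T(v),\qquad
\mathcal J_T^\theta(v)=\int_0^T\big[\Lambda_I(\theta,Kv)-\theta v\big]dt,
\end{equation}
because $\theta(v,Kv)\in L^2$ and $\theta\mapsto\mathcal J_T^\theta(v)$ is
continuous on $L^2$. Since $K$ is compact, each $\mathcal J_T^\theta$ is weakly
continuous on bounded sets. Hence $\mathcal J_T$ is weakly upper semicontinuous on
bounded sets.

\begin{lemma}\label{lem4}
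We have $\frac13\le\bar\lambda T_c^\alpha\le\sqrt{2\pi e}$, and $\Gamma(T)>0$ if
and only if $T>T_c$. If $T<T_c$, then $\mathcal J_T(v)<0$ for every $v\neq0$.
\end{lemma}

\begin{proof}
By \eqref{lbd} and \eqref{KK},
$\mathcal J_T(v)\le(2\bar\lambda^2T^{2\alpha}-\frac14)\|v\|_2^2$. So $\Gamma(T)=0$
if $\bar\lambda T^\alpha\le\frac13$. By \eqref{Abd},
$\ell(v,m)\ge-\frac12v^2+\log(\sqrt{2/\pi}\,\bar\lambda|m|)$. For
$v=T^{-\alpha}K^*1$ we have $\|v\|_2^2=T$ and $Kv\ge T^\alpha/2$. Hence
$\Gamma(T)\ge T\log(\bar\lambda T^\alpha/\sqrt{2\pi e})$. This proves the bounds
on $T_c$.

Fix $\lambda\in I\setminus\{0\}$, $T'>T$ and $v\in L^2(0,T)$. Extend $v$ by
solving $v=\beta(\lambda Kv)$ on $(T,T')$. By \eqref{KK}, this can be done by
contraction on consecutive short intervals. Convexity of $\Lambda$ in $\theta$
gives $\ell(\beta(\lambda m),m)\ge\psi(\lambda m)$, so
\begin{equation}\label{ext}
\mathcal J_{T'}(v)\ge\mathcal J_T(v)+\int_T^{T'}\psi(\lambda Kv)\,dt .
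\end{equation}
Thus $\Gamma$ is nondecreasing. Also $\Gamma(T_c)=0$, because $\mathcal J_T(v)$ is
continuous in $T$.

Now let $T<T'<T_c$, and suppose $\mathcal J_T(v)\ge0$. By \eqref{ext} and
\eqref{psi}, $Kv=0$ a.e.\ on $(T,T')$, and so $v=\beta(0)=0$ there. Therefore
\[
\int_0^T(t-s)^{\alpha-1}s^{-\alpha}v(s)\,ds=0
\]
for $T<t<T'$, and by analyticity for all $t>T$. Expanding in powers of $1/t$, we
see that all moments of the integrable function $s^{-\alpha}v(s)$ vanish. Hence
$v=0$.
\end{proof}

Fix $p$ with $2<p<1/(1-H)$. Below, $\sup_\nu$ is taken over all admissible
sequences. The next proof adapts the exponential tilting method of large
deviations \cite{DeZ} to the weight $|D_N|$.

\begin{lemma}\label{lem5}
\begin{enumerate}
\item[(i)] $\limsup_Nh\log\sup_\nu\E|D_N|\le\Gamma(T)$.
\item[(ii)] If $T<T_c$ and $\delta>0$, then
$\sup_\nu\E\big[(1+\|\eta\|_2)|D_N|;\ \|m\|_p>\delta\big]\le e^{-cN}$.
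\item[(iii)] $\liminf_Nh\log\sup\E\prod_n|1+\lambda_nm_n\eta_n|\ge\Gamma(T)$,
where the supremum is over adapted $\lambda_n\in\{\lambda_-,\lambda_+\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The arithmetic--geometric mean inequality and Lemma \ref{lem3} give
\[
|D_N|\le\big(1+T^{-1}\|\nu\|_2\|\eta\|_2\big)^N\le\big(C(1+\|\eta\|_2^2)\big)^N .
\]
Since $\E e^{\|\eta\|_2^2/(4h)}=2^{N/2}$, we can fix $r$ so large that
\begin{equation}\label{tight}
\sup_\nu\E\big[(1+\|\eta\|_2)|D_N|;\ \|\eta\|_2>r\big]
\le2^{N/2}e^{-r^2/(8h)}\le e^{-N}.
\end{equation}

Let $\mathcal A$ be a weakly closed subset of the ball $\{\|v\|_2\le r\}$, and let
$\epsilon>0$. For $v\in\mathcal A$, use \eqref{dual} to choose a continuous
$\theta$ and a weak neighborhood $O$ of $v$ in the ball on which
$\mathcal J_T^\theta<\mathcal J_T(v)+\epsilon$. With $\theta_n=(\Pi_h\theta)_n$,
successive conditioning gives
\begin{equation}\label{tilt}
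\E\Big[|D_N|\exp\sum_n\big(\theta_n\eta_n-\Lambda(\theta_n,\nu_n)\big)\Big]=1 .
\end{equation}
On $\{\|\eta\|_2\le r\}$, by \eqref{adm}, \eqref{Lbd} and Lemma \ref{lem3}(i),
\[
h\sum_n\big(\Lambda(\theta_n,\nu_n)-\theta_n\eta_n\big)\le\mathcal J_T^\theta(\eta)+o(1),
\]
uniformly in $\eta$ and $\nu$. So
$h\log\E[|D_N|;\eta\in O]\le\mathcal J_T(v)+\epsilon+o(1)$. Finitely many such
sets $O$ cover $\mathcal A$, and we obtain
\begin{equation}\label{ub}
\limsup_Nh\log\sup_\nu\E\big[|D_N|;\ \eta\in\mathcal A\big]
\le\sup_{\mathcal A}\mathcal J_T .
\end{equation}
Taking the whole ball and using \eqref{tight} proves (i).

For (ii), fix $p_1\in(p,1/(1-H))$. On the ball, $\|m\|_{p_1}\le C$. By
interpolation and Lemma \ref{lem3}(i), $\|m\|_p>\delta$ then implies
$\|K\eta\|_2\ge\delta'$ for some $\delta'>0$ independent of $N$. The set
$\mathcal A=\{\|v\|_2\le r,\ \|Kv\|_2\ge\delta'\}$ is weakly compact and does not
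contain $0$. Upper semicontinuity and Lemma \ref{lem4} give
$\sup_{\mathcal A}\mathcal J_T<0$. Now (ii) follows from \eqref{tight} and
\eqref{ub}.

For (iii), fix a continuous $v$, and put $v_n=(\Pi_hv)_n$ and
$\theta_n=\theta(v_n,m_n)$. Then $v_n$ is a subgradient of $\Lambda_I(\cdot,m_n)$
at $\theta_n$. So it is a convex combination of the numbers
$\partial_\theta\Lambda(\theta_n,\lambda m_n)$, where $\lambda$ runs over the
endpoints of $I$ that attain the maximum in $\Lambda_I$. Choose $\lambda_n$ among
these endpoints with the corresponding probabilities, using auxiliary independent
uniform variables. Put $\nu_n=\lambda_nm_n$.

Identity \eqref{tilt} still holds, and its integrand is the density of a
probability measure $Q$. Under $Q$ each auxiliary variable is still uniform given
the past, and $\eta_n$ then has density $p_{\theta_n,\nu_n}$. So $\eta_n-v_n$ is a
martingale difference, with bounded variance by \eqref{dens}. Therefore
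$\E^Q|m_n-(K_hv)_n|^2\le Ch^{2\alpha}$. By Jensen's inequality and Lemma
\ref{lem3}(i),
\[
h\log\E|D_N|\ge h\sum_n\E^Q\big[\Lambda_I(\theta_n,m_n)-\theta_n\eta_n\big]
=h\sum_n\E^Q\ell(v_n,m_n)\longrightarrow\mathcal J_T(v).
\]
Freeze the auxiliary variables at values for which the conditional mean of $|D_N|$
is at least $\E|D_N|$. This gives an adapted sequence $\lambda_n$ with the same
lower bound. Continuous functions are dense in $L^2$, so (iii) follows.
\end{proof}

Below $T_c$, Lemma \ref{lem5} only gives $\E|D_N|=e^{o(N)}$. We now show that the
negative part of $D_N$ disappears altogether. Put $\tau=h^{\alpha/2}$.

\begin{lemma}\label{lem6}
If $T<T_c$, then
\[
\sup_\nu\E|D_N|\to1,\qquad
\sup_\nu\E\Big[|D_N|\sum_n(|m_n|-\tau)_+\Big]\to0 .
\]
\end{lemma}

\begin{proof}
Let $Q$ have density $|D_N|\exp(-\sum_n\psi(\nu_n))$. Under $Q$, the conditional
density of $\eta_n$ given $\F_n$ is $p_{0,\nu_n}$, and
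$\zeta_n=\eta_n-\beta(\nu_n)$ is a martingale difference. Let $\mathbf G$ be a
standard Gaussian vector in $\R^N$. There is an absolute constant $\kappa$ such
that
\begin{equation}\label{cx}
\E^Q\Psi(\zeta)\le\E\Psi(\kappa\mathbf G)\qquad\text{for all convex }\Psi\ge0 .
\end{equation}
This is a standard domination argument (cf.\ \cite{KW}), which we recall. Take
first one variable $\eta$ with density at most $(1+2|x|)\gamma(x)$, and an
independent copy $\eta'$. Then $|\eta-\eta'|$ is stochastically dominated by
$C(1+|G|)$, and $\Psi(x)+\Psi(-x)$ is nondecreasing for $x\ge0$. Hence
\[
\E\Psi(\eta-\E\eta)\le\E\Psi(\eta-\eta')\le\E\Psi\big(C(\sgn G+G)\big)\le\E\Psi(3CG).
\]
The last step uses convexity and $\sgn G=\sqrt{\pi/2}\,\E[G|\sgn G]$. Applying
this conditionally to $\zeta_{N-1},\dots,\zeta_0$ in turn proves \eqref{cx}.

Next we bound $m$ by a convex function of $\zeta$. We have
$m=K_h\zeta+K_h\beta(\nu)$ and $|\beta(\nu_n)|\le C(|m_n|+\sqrt h)$. Positivity of
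$K_h$ and Lemma \ref{lem3}(ii) give $|m|\le|K_h\zeta|+C\sqrt h+CK_h|m|$. Iterating,
\[
|m|\le\bar m(\zeta):=(1-CK_h)^{-1}\big(|K_h\zeta|+C\sqrt h\big).
\]
The inverse is a finite sum of positive operators, so each coordinate of $\bar m$
is convex. Therefore $\Phi(\zeta)=\|(\bar m(\zeta)-\tau)_+\|_p$ is convex, and it
does not depend on $\nu$. By Lemma \ref{lem3},
$|\Phi(\zeta)-\Phi(\zeta')|\le C\|\zeta-\zeta'\|_2$. So $h^{-1/2}\Phi$ is
$C$-Lipschitz for the Euclidean norm of $\R^N$.

Each coordinate of $K_h\mathbf G$ has variance at most $h^{2\alpha}$. By Lemma
\ref{lem3}(iii), for every $q\ge p$,
\begin{equation}\label{small}
\E\Phi(\kappa\mathbf G)^p\le\tau^{p-q}\,\E\|\bar m(\kappa\mathbf G)\|_q^q
\le C_qh^{\alpha q/2}.
\end{equation}
Thus $h^{-1/2}\Phi(\kappa\mathbf G)\to0$ in mean. By Gaussian concentration there
is $\epsilon_0>0$ for which $\E\exp(2\epsilon_0\Phi(\kappa\mathbf G)^2/h)$ is
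bounded in $N$. By \eqref{cx} and uniform integrability,
\begin{equation}\label{expm}
\E^Q\exp\big(\epsilon_0\Phi(\zeta)^2/h\big)
\le\E\exp\big(\epsilon_0\Phi(\kappa\mathbf G)^2/h\big)\to1 .
\end{equation}

If $|m_n|\le2\tau$, then $|\nu_n|\le C\tau$, and \eqref{psi} with a large $q$
gives $\psi(\nu_n)\le h^2$. Otherwise $|\nu_n|\le C(|m_n|-\tau)$, and we use
\eqref{psi} with $q=p$. So on the event $\Omega_\delta=\{\|m\|_p\le\delta\}$,
\[
\sum_n\psi(\nu_n)\le Th+\frac Ch\,\|(|m|-\tau)_+\|_p^p
\le Th+\frac{C\delta^{p-2}}h\,\Phi(\zeta)^2 .
\]
Choose $\delta$ with $C\delta^{p-2}\le\epsilon_0/2$. Then \eqref{expm} gives
$\E[|D_N|;\Omega_\delta]\le1+o(1)$. Also
$\sum_n(|m_n|-\tau)_+\le C\Phi(\zeta)/h$. The Cauchy--Schwarz inequality under
$Q$ and \eqref{cx}--\eqref{expm} give
\[
\E\Big[|D_N|\sum_n(|m_n|-\tau)_+;\ \Omega_\delta\Big]
\le\frac Ch\big(\E\Phi(\kappa\mathbf G)^2\big)^{1/2}\to0 .
\]
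Outside $\Omega_\delta$ both expectations tend to zero by Lemma \ref{lem5}(ii),
since $\sum_n|m_n|\le C\|\eta\|_2/h$. All bounds are uniform in $\nu$, and
$\E|D_N|\ge\E D_N=1$.
\end{proof}

\begin{theorem}\label{thm1}
Let $H>\frac12$, and consider BS$\Delta$E \eqref{bsde} under (H2.1)--(H2.3). Let
$\Gamma$ and $T_c$ be given by \eqref{var}. They depend only on $H$ and $I$, we
have $\frac13\le\bar\lambda T_c^{H-1/2}\le\sqrt{2\pi e}$, and
\[
\lim_{N\to\infty}\frac TN\log S_N(T)=\Gamma(T)\qquad\text{for every }T>0 .
\]
\begin{enumerate}
\item[(i)] If $T<T_c$, then $S_N(T)\to e^{LT}$. Moreover there are
$\epsilon_N\to0$, independent of $f,g,y,y'$, such that $y\ge y'$ implies
$Y_0\ge Y_0'-\epsilon_N\|y-y'\|_{L^\infty}$.
\item[(ii)] If $T>T_c$, then $\Gamma(T)>0$, so $S_N(T)$ grows exponentially in $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{lem1} gives $S_N(T)\le e^{LT}\sup_\nu\E|D_N|$. Conversely, take $f=0$,
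$g(n,z)=\lambda_nz$, $\nu_n=\lambda_nm_n$, $y=\sgn D_N$ and $y'=0$. Then
$Y_0-Y_0'=\E|D_N|$. The limit now follows from Lemma \ref{lem5}. The bounds on
$T_c$ and (ii) follow from Lemma \ref{lem4}.

Let $T<T_c$. Lemma \ref{lem6} gives $\limsup S_N(T)\le e^{LT}$. The choice
$f=LY$, $g=\lambda_+Z$, $y=1$, $y'=0$ gives $S_N(T)\ge(1+Lh)^{N-1}$. If $y\ge y'$,
Lemma \ref{lem1} gives $Y_0-Y_0'\ge-e^{LT}\|y-y'\|_{L^\infty}\E(D_N)_-$. Finally,
$2\E(D_N)_-=\E|D_N|-1\to0$ uniformly in $\nu$.
\end{proof}

\begin{remark}\label{remY}
Part (i) fails on every horizon if adapted Lipschitz dependence of $g$ on $Y$ is
allowed. For $f=0$, $g=\sgn(m_n)Y$ and $y=1$, Lemma \ref{lem2}(i) gives
$Y_0=\E\prod_n(1+\sqrt h|m_n|)\ge ch^{H-1}$, whereas $y=0$ gives $Y_0=0$.
\end{remark}

\section{Application to linear fractional coefficients}

In this section $g(n,z)=\lambda z$ for $1\le n\le N-1$, with a constant
$\lambda\ne0$, and $\Gamma$, $T_c$ refer to $I=\{\lambda\}$. Let $W^h$ and $B^h$
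be the piecewise linear paths on $[0,T]$ that start at $0$ and have increments
$\sqrt h\,\eta_n$ and $h^H\xi_n$. For the convergence result we assume:
\begin{enumerate}
\item[(H4.1)] $f(n,\cdot,\cdot)=\bar f(nh,\cdot,\cdot)$ for $1\le n\le N-1$, where
$\bar f:[0,T]\times\R^2\to\R$ is deterministic, continuous and $L$-Lipschitz in
its last two variables.
\item[(H4.2)] $y=F(W^h,B^h)$, where $F$ is bounded and continuous on
$C([0,T];\R^2)$.
\end{enumerate}
Let $H>\frac12$ and let $\widetilde W$ be a Brownian motion. Define the adapted
Gaussian processes
\[
X_t=\int_0^t(1-\lambda K^*)^{-1}\one_{[0,t]}\,d\widetilde W,\qquad
\widehat B_t=\int_0^t(1-\lambda K^*)^{-1}K^*\one_{[0,t]}\,d\widetilde W .
\]
They have continuous versions, and $X=\widetilde W+\lambda\widehat B$. The process
$\widehat B$ is the Molchan--Golosov transform of $X$. By \cite{PP90}, for every
$T$ there is a unique square integrable solution of
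\begin{equation}\label{limit}
\bar Y_t=F(X,\widehat B)+\int_t^T\bar f(s,\bar Y_s,\bar Z_s)\,ds
-\int_t^T\bar Z_s\,d\widetilde W_s .
\end{equation}

\begin{theorem}\label{thm2}
Let $H>\frac12$ and $T<T_c$, and assume (H4.1)--(H4.2). Then $Y_0\to\bar Y_0$ as
$N\to\infty$.
\end{theorem}

\begin{proof}
\emph{Step 1: positive weights.} We truncate the weights, a device used for
quadratic BSDEs in \cite{CR}. Write $[x]_s=\max(-s,\min(x,s))$, and put
$\mu_n=\lambda[m_n]_\tau$ and $\tilde\eta_n=[\eta_n]_{\tau^{-1/2}}$. Then
$|\mu_n\tilde\eta_n|\le|\lambda|\tau^{1/2}\to0$. Define $\tilde U_N=y$ and
\begin{gather*}
\tilde Y_n=\E_n\tilde U_{n+1},\qquad
\tilde Z_n=h^{-1/2}\E_n[\tilde\eta_n\tilde U_{n+1}],\\
\tilde U_n=\tilde Y_n+hf(n,\tilde Y_n,\tilde Z_n)+\sqrt h\,\mu_n\tilde Z_n .
\end{gather*}
Linearizing $f$ at the origin writes $\tilde U_n-hf(n,0,0)$ as the conditional
mean of $\tilde U_{n+1}$ times a positive weight whose conditional mean is at most
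$1+Lh$. Hence $|\tilde U_n|\le C$.

The quantity $\E|\eta_n-\tilde\eta_n|$ decays faster than any power of $h$. So
$\tilde U$ satisfies the recursion \eqref{rec} for $U$ up to $\F_n$-measurable
errors $e_n$ with $|e_n|\le h^2+C(|m_n|-\tau)_+$. Linearize $U-\tilde U$ as in
\eqref{lin}. Since $|D_n|\le\E_n|D_N|$, Lemma \ref{lem6} gives
\[
|Y_0-\tilde U_0|\le e^{LT}\sum_n\E|D_ne_n|
\le e^{LT}\,\E\Big[|D_N|\sum_n|e_n|\Big]\to0 .
\]
This is the only place where $T<T_c$ is used.

\emph{Step 2: the noise under the new measure.} Under the probability density
$\prod_n(1+\mu_n\tilde\eta_n)$, the conditional density of $\eta_n$ is
$(1+\mu_n[x]_{\tau^{-1/2}})\gamma(x)$. We realize this law on the space of
$\widetilde W$, by taking for $\eta_n$ the conditional quantile transform of
$G_n=h^{-1/2}(\widetilde W_{(n+1)h}-\widetilde W_{nh})$. Write $\E'$ for
expectation on this space, and $\E_n'$ for conditioning on $\widetilde W$ up to
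time $nh$. The quantile coupling minimizes the quadratic cost, and the two
densities differ by at most $|\lambda|\tau^{1/2}\gamma$. So
$\E_n'|\eta_n-G_n|^2\le2|\lambda|\tau^{1/2}$.

We have $\E'_n\eta_n=\lambda_h[m_n]_\tau$, where
$\lambda_h=\lambda\E\big(G[G]_{\tau^{-1/2}}\big)\to\lambda$. The martingale
differences $\zeta_n=\eta_n-\lambda_h[m_n]_\tau$ have uniformly bounded moments of
each order, and $\E_n'|\zeta_n-G_n|^2\le2|\lambda|\tau^{1/2}$. Put
\[
\hat\eta=(1-\lambda_hK_h)^{-1}\zeta,\qquad
\hat m=K_h\hat\eta=(1-\lambda_hK_h)^{-1}K_h\zeta .
\]
Burkholder's inequality and Lemma \ref{lem3}(iii) give
$\E'\|\hat m\|_q^q\le C_qh^{\alpha q}$. So the event $\max_n|\hat m_n|>\tau$ has
probability at most $C_qh^{\alpha q/2-1}$, which tends to zero for large $q$.

Outside this event, $\eta=\hat\eta$ by induction on $n$. With
$\mathcal I_h(u)=h^{-1/2}\langle u,\zeta\rangle$, we then have
\begin{equation}\label{paths}
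W^h_t=\mathcal I_h\big((1-\lambda_hK_h^*)^{-1}\one_{[0,t]}\big),\qquad
B^h_t=\mathcal I_h\big((1-\lambda_hK_h^*)^{-1}\bar K_h^*\one_{[0,t]}\big).
\end{equation}
If $u_h\to u$ in $L^2$, then $\mathcal I_h(u_h)\to\int u\,d\widetilde W$ in mean
square. By Lemma \ref{lem3}, the right-hand sides of \eqref{paths} converge to
$X_t$ and $\widehat B_t$. Since $\E'|\mathcal I_h(u)|^4\le C\|u\|_2^4$, their
increments have fourth moments at most $C|t-s|^2$. By Kolmogorov's tightness
criterion the convergence is uniform in $t$, in probability. Hence
$\E'|y-F(X,\widehat B)|^2\to0$.

\emph{Step 3: the backward equation.} We finish with the usual $L^2$ argument for
Euler schemes (cf.\ \cite{BT}). Let
$\chi_n=\tilde\eta_n/(1+\mu_n\tilde\eta_n)$. Then $\E_n'\chi_n=0$ and
$\E_n'|\chi_n-G_n|^2\le\epsilon_h$, for some deterministic $\epsilon_h\to0$. The
truncated recursion becomes
\begin{gather*}
\tilde Z_n=h^{-1/2}\E_n'[\chi_n\tilde U_{n+1}],\qquad
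\tilde Y_n=\E_n'\tilde U_{n+1}-\sqrt h\,\mu_n\tilde Z_n,\\
\tilde U_n=\E_n'\tilde U_{n+1}+hf(n,\tilde Y_n,\tilde Z_n).
\end{gather*}
Define $\check Z_n,\check Y_n$ by the first two formulas, with $\bar Y_{(n+1)h}$
in place of $\tilde U_{n+1}$. By \eqref{limit},
\[
h\Big|\check Z_n-\frac1h\E_n'\int_{nh}^{(n+1)h}\bar Z_s\,ds\Big|^2
\le C\,\E'_n\int_{nh}^{(n+1)h}
\big(\epsilon_h\bar Z_s^2+h\bar f(s,\bar Y_s,\bar Z_s)^2\big)ds .
\]
The conditional averages on the left form the orthogonal projection of $\bar Z$ on
the adapted step processes, and this projection converges to $\bar Z$. So
$\check Z\to\bar Z$ in $L^2([0,T]\times\Omega)$. As $\bar Y$ is continuous in mean
square, also $\check Y\to\bar Y$ in this space. By (H4.1) and dominated
convergence,
\[
\bar Y_{nh}=\E_n'\bar Y_{(n+1)h}+hf(n,\check Y_n,\check Z_n)+h\varrho_n,\qquad
h\sum_n\E'\varrho_n^2\to0 .
\]
Put $\Delta_n=\tilde U_n-\bar Y_{nh}$ and
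$\sigma_n^2=\E_n'\Delta_{n+1}^2-(\E_n'\Delta_{n+1})^2$. Then
$\sqrt h|\tilde Z_n-\check Z_n|\le C\sigma_n$, and so
\[
|\Delta_n|\le(1+Lh)|\E_n'\Delta_{n+1}|+C\sqrt h\,\sigma_n+h|\varrho_n| .
\]
Apply $(x+x')^2\le(1+kh)x^2+(1+\frac1{kh})x'^2$ with a large constant $k$. This
gives $\Delta_n^2\le(1+Ch)\E_n'\Delta_{n+1}^2+Ch\varrho_n^2$. Since
$\E'\Delta_N^2\to0$ by Step 2, Gronwall's inequality gives
$\tilde U_0\to\bar Y_0$.
\end{proof}

For a fixed mesh, the solution is controlled by an $L^q$ norm of the terminal
value, as in \cite{HL}. This control is lost in the limit, however short the
horizon.

\begin{corollary}\label{cor1}
Let $H>\frac12$. The law of $X$ is singular to the Wiener measure. If $f=0$,
$T<T_c$ and $1\le q<\infty$, then
$\sup\{|Y_0|:y\text{ bounded},\ \E|y|^q\le1\}\to\infty$ as $N\to\infty$.
\end{corollary}

\begin{proof}
By the Feldman--H\'ajek theorem \cite{Bo}, the two laws are singular unless
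\[
(1-\lambda K^*)(1-\lambda K)-1=-\lambda(K+K^*)+\lambda^2K^*K
\]
is a Hilbert--Schmidt operator. On $[T/2,T]^2$ the kernel of $K+K^*$ is at least
$c_H|t-s|^{\alpha-1}$, and that of $K^*K$ is $O(|t-s|^{2\alpha-1})$. Since
$0<\alpha<\frac12$, their combination is not square integrable.

So for each $\epsilon>0$ there is a continuous $F:C[0,T]\to[0,1]$ with
$\E F(X)>\frac12$ and $\E F(\widetilde W)<\epsilon$. Take $y=F(W^h)$. Theorem
\ref{thm2} and Donsker's theorem give $Y_0>\frac12$ and $\E|y|^q<\epsilon$ for all
large $N$.
\end{proof}

Finally we show that the horizon in Theorem \ref{thm2} cannot exceed $T_c$, and
that no horizon is short enough when $H<\frac12$. The terminal functionals below
do not depend on $N$. Let $C_b^\infty(\R)$ be the space of bounded smooth
functions with bounded derivatives of all orders.

\begin{theorem}\label{thm3}
Let $f=0$ and $g=\lambda Z$ with $\lambda\neq0$.
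\begin{enumerate}
\item[(i)] Let $H>\frac12$ and $T>T_c$. For all $F$ in a residual subset of the
Banach space of bounded Lipschitz functions on $C[0,T]$, the terminal value
$y=F(W^h)$ gives
\[
\limsup_{N\to\infty}\frac TN\log|Y_0|=\Gamma(T)>0 .
\]
\item[(ii)] Let $H>\frac12$. There is a constant $C_H$ such that, if
$|\lambda|T^{H-1/2}>C_H$, then $\limsup_NN^{-1}\log|Y_0|>0$ for $y=\phi(W^h_T)$
with some $\phi\in C_b^\infty(\R)$.
\item[(iii)] Let $H<\frac12$ and $T>0$. For $y=\phi(W_T^h)$ with some
$\phi\in C_b^\infty(\R)$,
\[
\limsup_{N\to\infty}\frac{\log|Y_0|}{N\log N}=\frac12-H .
\]
No uniformly bounded terminal values give a larger rate.
\end{enumerate}
\end{theorem}

\begin{proof}
For every $H$ we have $Y_0=\E[D_Ny]$, where
$D_N=D_N(\eta)=\prod_{n=1}^{N-1}(1+\lambda m_n\eta_n)$ is an even polynomial of
degree at most $2N-2$.

(i) We smooth the sign of $D_N$, by an argument used for polynomials on the
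discrete cube in \cite{EI}. For $|x|\le1$ and $u\in\R^N$, let
\[
y_x(u)=\E\sgn D_N\big(xu+\sqrt{1-x^2}\,\mathbf G\big),\qquad
P(x)=\E[D_N(\eta)y_x(\eta)] .
\]
By Mehler's formula, $P$ is a polynomial of degree at most $2N$. On $[-1,1]$ we
have $|P|\le P(1)=\E|D_N|$, so the Markov brothers' inequality gives
$|P'|\le4N^2P(1)$. At $x=1-1/(8N^2)$ we therefore have $P(x)\ge\frac12\E|D_N|$.
For this $x$, the function $y_x$ is bounded by $1$, and its Lipschitz constant is
at most $(1-x^2)^{-1/2}\le3N$. Hence $y_x(\eta)=F_N(W^h)$ for a functional $F_N$
of bounded Lipschitz norm at most $CN^2$.

So the linear forms $F\mapsto N^3\,\E[D_NF(W^h)]/\E|D_N|$ have unbounded norms. By
the Banach--Steinhaus theorem, they are unbounded at every $F$ in a residual set.
On the other hand $|Y_0|\le\sup|F|\cdot\E|D_N|$, and $h\log\E|D_N|\to\Gamma(T)$ by
Lemma \ref{lem5}. This proves (i).

(ii) and (iii). A complex shift of the Gaussian vector gives
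\[
\E\big[D_N\cos(sh^{-1/2}W_T^h)\big]
=e^{-Ns^2/2}\,\E D_N(\eta_0+is,\dots,\eta_{N-1}+is)=e^{-Ns^2/2}R(s^2).
\]
Here $R$ is a real polynomial of degree $N-1$, with leading coefficient
$\prod_{n=1}^{N-1}(-\lambda h^\alpha r_n)$. By Chebyshev's theorem, a monic
polynomial of degree $N-1$ has modulus at least $2^{2-N}$ somewhere on $[0,2]$.
So for some $s_N\in[0,\sqrt2]$,
\[
\big|\E[D_N\cos(s_Nh^{-1/2}W_T^h)]\big|\ge
\Theta_N:=(2e)^{-N}\prod_{n=1}^{N-1}|\lambda h^\alpha r_n| .
\]
The $C^k$ norm of this cosine is $O(N^{k/2})$. Hence the linear forms
$\phi\mapsto e^{\sqrt N}\Theta_N^{-1}\E[D_N\phi(W_T^h)]$ are not equicontinuous on
the Fr\'echet space $C_b^\infty(\R)$. By the Banach--Steinhaus theorem, some
$\phi$ satisfies $|Y_0|\ge e^{-\sqrt N}\Theta_N$ for infinitely many $N$.

If $H>\frac12$, Lemma \ref{lem2}(ii) and $N!\ge(N/e)^N$ give
$\Theta_N\ge(2e^{1+\alpha})^{-N}(c|\lambda|T^\alpha)^{N-1}$, which proves (ii). If
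$H<\frac12$, Lemma \ref{lem2}(i) gives $\log\Theta_N\ge|\alpha|N\log N-CN$. In
this case $\sum_j|\rho(j)|<\infty$, so the matrix $(b(n,k))$ has bounded operator
norm and $\sum_n|m_n\eta_n|\le Ch^\alpha\sum_n\eta_n^2$. Therefore
\[
\E|D_N|\le\E\Big(1+\frac{Ch^\alpha}N\sum_n\eta_n^2\Big)^N\le(CN^{|\alpha|})^N,
\]
which gives the matching upper bound in (iii).
\end{proof}

\begin{remark}
If $H=\frac12$, then $m_n=0$ and $g$ drops out of \eqref{rec}. What remains is an
explicit Euler scheme for a Lipschitz BSDE, and there is no critical horizon.
\end{remark}

\end{document}
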